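\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\B{\mathbb{B}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title[Approximability of covering with interconnected facilities]{The approximability of continuous maximal covering\\ with interconnected facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well the continuous maximal covering location problem with interconnected facilities can be approximated. In this problem $p$ facilities are placed so as to cover as much demand as possible, and any two facilities that are adjacent in a given graph must lie within a given link radius. First, we give a deterministic polynomial-time algorithm with ratio $2^{O(\sqrt{\log p})}$ for every graph, arbitrary weights and coverage radii, and any fixed norm and dimension. Second, we prove that ratio $2^{c\sqrt{\log p}}$ is NP-hard to achieve for some $c>0$, already in the Euclidean plane with unit weights, one common radius and a planar graph of maximum degree three. The approximation threshold is therefore $2^{\Theta(\sqrt{\log p})}$. Unless NP has quasi-polynomial algorithms, the threshold is the same when the link radius may be exceeded by any constant factor. We also show, unconditionally, that enlarging the link radius by a constant factor multiplies the optimal value by $2^{\Theta(\sqrt{\log p})}$ in the worst case.
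\end{abstract}

\maketitle

\section{Introduction}

In a covering location problem a user is served when some facility is close enough to it. When the number of facilities is limited, one tries to serve as much demand as possible. This is the Maximal Covering Location Problem (MCLP) of Church and ReVelle~\cite{CR}. In its discrete version the facilities are chosen from a list of sites, and in its continuous version they can be placed anywhere. Church~\cite{Ch} reduced the planar continuous problem to the discrete one, for which the greedy algorithm covers a fraction $1-1/e$ of the optimum~\cite{NWF}. Recent results on geometric instances can be found in~\cite{BCM}.

Routers, sensors and servers must also communicate with each other, and a link works only up to a certain length. Cherkesly, Landete and Laporte~\cite{CLL} added this requirement to discrete location models. Blanco and G\'azquez~\cite{BG} introduced the continuous Maximal Covering Location Problem with Interconnected Facilities (MCLPIF), in which the decision maker prescribes the graph of links. They observed that the problem is NP-hard and that Church's discretization fails for it, and they proposed mathematical programming formulations and branch-and-cut methods. Approximation algorithms are known for models that only ask the selected sites to be connected, in any shape (see \cite{HR,HLS,IJK} and the references there). These algorithms build the network while they choose the sites, so they do not apply when the network is part of the input. For a prescribed graph we know of no earlier approximation guarantee beyond the ratio $p$ given by the best single site, and of no inapproximability result.

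In this paper we find the approximation threshold of the MCLPIF with $p$ facilities. We give a polynomial-time algorithm with ratio $2^{O(\sqrt{\log p})}$ for the general problem (Theorem~\ref{th:alg}). We prove that this is optimal up to the constant in the exponent unless $\mathrm{P}=\mathrm{NP}$, even for planar graphs of maximum degree three (Theorem~\ref{th:hard}). The threshold is larger than every power of $\log p$ and smaller than every positive power of $p$. We do not know another natural optimization problem for which matching bounds of this form have been proved. The hardness does not depend on enforcing the link radius exactly: under a slightly stronger assumption it persists when links may be any constant factor too long (Theorem~\ref{th:robust}). The same function also gives the worst-case sensitivity of the optimal value to the link radius (Corollary~\ref{cor:sens}).

Both bounds come from the way a graph splits into clusters at different scales. A part of the graph can cover a set of points if it has enough clusters at every scale. Up to a factor $2^{O(\sqrt{\log p})}$ there are only $2^{O(\sqrt{\log p})}$ splitting patterns, and the algorithm treats them one at a time. Conversely, there are $2^{\Omega(\sqrt{\log p})}$ patterns such that a graph with one of them covers very little of a point set with another. This lets us dictate which facilities serve which users.

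The closest earlier result comes from geometric measure theory. Building on \cite{KMZ,MN}, Balka and Keleti~\cite{BK} proved that a compact metric space $B$ is a Lipschitz image of a subset of a compact metric space $A$ whenever the Hausdorff dimension of $A$ exceeds the upper box dimension of $B$. Our Lemma~\ref{lem:split} is a finite form of their ordering argument. A gap between two dimensions corresponds to a polynomial loss in $p$, and their work is not concerned with algorithms or hardness. Other borrowed tools are credited where they are used.

The paper has five more sections. Section~\ref{sec:2} states the problem, and Section~\ref{sec:3} presents the algorithm. In Section~\ref{sec:4} we show how to tie facilities to chosen positions and deduce the sensitivity bound. Section~\ref{sec:5} contains the two hardness results, and Section~\ref{sec:6} lists some open questions.

\section{Maximal Covering with a Prescribed Graph of Facilities}\label{sec:2}

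Fix a dimension $d$ and a norm $\|\cdot\|$ on $\R^d$, and let $\B_R(a)$ be the closed ball with center $a$ and radius $R$. We assume that $\|x\|\le R$ can be decided in polynomial time for rational data. This holds for $\ell_\tau$-norms with rational $\tau$ and for rational polyhedral norms. Implicit constants may depend on $d$ and on the norm. Logarithms are to base $2$ unless a base is shown.

An instance consists of demand points $a_1,\dots,a_n\in\R^d$ with weights $\omega_i>0$ and coverage radii $R_i\ge0$, a link radius $r>0$, and an explicitly given graph $H$ on the set of facilities $P=\{1,\dots,p\}$, where $p\ge 2$. All numbers are rational, and $H$ need not be connected. The demand covered by a finite set $Y\subset\R^d$ is
$$
f(Y)=\sum_{i:\,Y\cap\B_{R_i}(a_i)\neq\emptyset}\omega_i .
$$
The function $f$ is monotone and submodular, hence subadditive. We write $f_A(Y)=f(A\cup Y)-f(A)$. The MCLPIF is
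\begin{align*}
\max\ & f(\{X_1,\dots,X_p\})\\
\text{s.t. } & \|X_j-X_{j'}\|\le r \quad\text{for every edge $jj'$ of $H$},\\
& X_1,\dots,X_p\in\R^d .
\end{align*}
This is the nonlinear model of \cite[Section 2]{BG} with the link variables fixed to the edges of $H$, which is how the six graph structures of that paper are imposed. A facility may act only as a relay. The integer model of \cite{BG} additionally assigns at least one user to every facility. With that condition even feasibility is NP-hard: when $H$ is a path, $p=n$, $R_i=0$ and $r=1$, it contains the Hamiltonian path problem for grid graphs~\cite{IPS}.

We scale the space so that $r=1$. A \emph{$\Delta$-placement} of a graph is a map from its vertices to $\R^d$ under which every edge has length at most $\Delta$. We denote by $\OPT(\Delta)$ the largest demand covered by a $\Delta$-placement of $H$, so the optimal value is $\OPT(1)$. Finally, $\rho(j,j')$ is the number of edges of a shortest path from $j$ to $j'$ in $H$, and $\rho(j,j')=\infty$ if there is none.

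\section{An Approximation Algorithm for the MCLPIF}\label{sec:3}

We split the facilities into few pieces, and for each piece we replace all link constraints by one budget constraint. Throughout the section,
$$
k=\max\big\{4,\lceil\sqrt{\log p}\,\rceil\big\},\qquad b=2^k,
$$
so that $p\le b^k$ and $\log p\le k^2\le b$. We fix an integer $\nu$ with $\nu^{-1}\|x\|_\infty\le\|x\|\le\nu\|x\|_\infty$ for all $x$.

\subsection{Decomposition of the Graph of Facilities}

A \emph{balanced piece} is a nonempty set $S\subseteq P$ together with partitions $\Pi_0,\dots,\Pi_k$ of $S$ into \emph{clusters}. We require that $\Pi_0$ consists of singletons, that each partition refines the next, and that for every $t$:
\begin{enumerate}
\item[(B1)] $\rho(j,j')\ge b^t$ if $j$ and $j'$ are in different clusters of $\Pi_t$;
\item[(B2)] $\rho(j,j')\le b^{t+2}$ if $j$ and $j'$ are in the same cluster of $\Pi_t$;
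\item[(B3)] $c_t\,|\Pi_t|\le b^3|S|$, where $c_t$ is the largest size of a cluster of $\Pi_t$.
\end{enumerate}
The next proof combines ball growing~\cite{Aw} with a pigeonhole argument of a kind used in fractal geometry (see, e.g., \cite{KS}).

\begin{lem}\label{lem:dec}
The set $P$ can be partitioned in polynomial time into at most $b^4$ balanced pieces.
\end{lem}
\begin{proof}
We find in any nonempty $U\subseteq P$ a balanced piece with at least $|U|/b^3$ elements. This suffices, since after $b^4$ such pieces are removed at most $pe^{-b}<1$ facilities remain.

To \emph{carve} a set $Z$ at level $t$, pick $j\in Z$ and put $Z_s=\{j'\in Z:\rho(j,j')\le sb^t\}$. Take the least integer $s\ge0$ with $|Z_{s+1}|\le2|Z_s|$, and note that $s\le\log p\le b$. Make $Z_s$ a cluster, delete $Z_{s+1}$ from $Z$, and repeat until $Z$ is empty. The clusters contain at least half of the original set. They are more than $b^t$ apart, and their diameters are at most $2b^{t+1}\le b^{t+2}$.

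Carve $U$ at level $k$, carve each resulting cluster at level $k-1$, and continue down to level $1$. The set $U'$ of surviving facilities has at least $|U|/2^k=|U|/b$ elements. Restrict all clusters to $U'$.

For $j\in U'$ and $1\le t\le k$, let $e_t(j)=\lfloor\log_b|C|\rfloor$, where $C$ is the cluster of level $t$ containing $j$. The sequence $(e_1(j),\dots,e_k(j))$ is nondecreasing with values in $\{0,\dots,k\}$, and there are $\binom{2k}{k}\le b^2$ such sequences. Let $S$ consist of the facilities with the most frequent sequence $(e_1,\dots,e_k)$. Then $|S|\ge|U'|/b^2\ge|U|/b^3$.

Let $\Pi_t$ consist of the nonempty intersections of $S$ with the clusters of level $t$. Conditions (B1) and (B2) hold by construction. For $t\ge1$ we have $c_t\le b^{e_t+1}$ and $|\Pi_t|\le|U'|/b^{e_t}$. Hence $c_t|\Pi_t|\le b|U'|\le b^3|S|$. For $t=0$ all three conditions are trivial.
\end{proof}

We divide the space in a similar way. The \emph{cells of level} $0$ are the single points. For $1\le t\le k$, the cells of level $t$ are the half-open cubes of the grid $(b^{t-1}/\nu)\Z^d$. Cells of different levels are nested or disjoint. Let $n_t(Y)$ be the number of cells of level $t$ that meet $Y$. Given a balanced piece $S$, define
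$$
\cost(Y)=\sum_{t=0}^k c_t\,n_t(Y).
$$

\begin{lem}\label{lem:split}
Let $S$ be a balanced piece and let $Y\subset\R^d$ be a finite set of rational points. One can compute in polynomial time at most $1+\cost(Y)/|S|$ feasible solutions of the MCLPIF such that every point of $Y$ holds a facility in at least one of them.
\end{lem}
\begin{proof}
Number the facilities of $S$ from $0$ to $|S|-1$ so that every cluster is an interval. List $Y$ as $y_1,y_2,\dots$ so that the points of every cell are consecutive, and let $\theta_i=\cost(\{y_1,\dots,y_i\})$. If $i<i'$ and $y_i,y_{i'}$ lie in different cells of level $t$, then the cell of $y_{i'}$ contains none of $y_1,\dots,y_i$. Therefore
\begin{equation}\label{eq:theta}
\theta_{i'}-\theta_i\ge c_t .
\end{equation}

Group the points by the value of $\lfloor\theta_i/|S|\rfloor$. There are at most $1+\cost(Y)/|S|$ groups, and we build one solution for each. At each point $y_i$ of the group, put the facility with number $\theta_i\bmod|S|$. Call these facilities \emph{used}.

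Consider two points of the group, with facilities $j$ and $j'$. Let $t$ be the highest level at which the points lie in different cells. By \eqref{eq:theta} the numbers of $j$ and $j'$ differ by at least $c_t$, so they lie in different clusters of $\Pi_t$. In particular $j\ne j'$, and $\rho(j,j')\ge b^t$ by (B1). If $t=k$, then $\rho(j,j')\ge p$, which means $\rho(j,j')=\infty$. If $t<k$, the two points share a cube of side $b^t/\nu$. In both cases
\begin{equation}\label{eq:lip}
\|X_j-X_{j'}\|_\infty\le\rho(j,j')/\nu .
\end{equation}

We place the other facilities by McShane's formula~\cite{McS}. In a component of $H$ that contains a used facility, the $l$-th coordinate of facility $j$ is
$$
\min\{(X_{j'})_l+\rho(j,j')/\nu:\ j'\text{ used}\}.
$$
By \eqref{eq:lip} this does not move the used facilities. The remaining components are put at the origin. Adjacent facilities differ by at most $1/\nu$ in every coordinate, so their distance is at most $1$.
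\end{proof}

\subsection{Candidate Points}

Lemma~\ref{lem:split} restores feasibility by itself. The candidate points may therefore distort the links of an optimal solution by a constant factor.

\begin{lem}\label{lem:cand}
One can compute in polynomial time a set $Q$ of rational points with the following property. For every $\Delta\ge1$ there are $\Delta'\in\{1,\Delta\}$, a set $P'\subseteq P$ and a map $\psi:P'\to Q$ such that
$$
\|\psi(j)-\psi(j')\|\le11\Delta'\rho(j,j')\quad(j,j'\in P'),\qquad f(\psi(P'))=\Omega\big((\Delta'/\Delta)^d\OPT(\Delta)\big).
$$
\end{lem}
\begin{proof}
Every point of $\R^d$ is within distance $1$ of the lattice $\nu^{-1}\Z^d$. Let $V=\nu^{-1}\Z^d\cap\B_4(0)$, a set of constant size. A ball of radius at least $R$ that meets $\B_{2R}(x)$ contains a ball of radius $R$ centered in $\B_{3R}(x)$. It therefore contains a point of $x+RV$. Let $Q$ consist of the sets $a_i+R_iV$ and of all lattice points within distance $p+5$ of a demand point.

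Let $X$ attain $\OPT(\Delta)$. Call the ball $\B_{R_i}(a_i)$ small if $R_i<1$, medium if $1\le R_i\le p$, and large if $R_i>p$. One of these classes carries at least a third of the covered demand, and we ignore the other two. We define $P'$, and for each $j\in P'$ a point $x_j$ and a number $s_j$.
\begin{itemize}
\item \emph{Small balls.} Let $P'$ be the set of facilities that lie in some ball. Let $x_j$ and $s_j$ be the center and the radius of a smallest ball containing $X_j$.
\item \emph{Medium balls.} Define $P'$ in the same way. Let $x_j$ be a lattice point within distance $1$ of $X_j$, and let $s_j=1$.
\item \emph{Large balls.} Each component of $H$ occupies a set of diameter at most $\Delta p$, so its facilities can be divided into $O(\Delta^d)$ numbered groups of diameter at most $p$. For some number, the groups with that number together cover a fraction $\Omega(\Delta^{-d})$ of the covered demand of the class. Let $P'$ be the union of those groups among them that meet a ball. For $j\in P'$, let $x_j$ and $s_j$ be the center and the radius of a smallest ball met by the group of $j$, using one ball for the whole group.
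\end{itemize}
In each case $X_j\in\B_{2s_j}(x_j)$, and every ball of the class that contains $X_j$ has radius at least $s_j$. Such a ball contains a point of $x_j+s_jV\subseteq Q$. Hence, for some $v\in V$, the points $\psi(j)=x_j+s_jv$ cover a fraction $1/|V|$ of the demand of the class covered by $P'$.

In the first two cases $\|\psi(j)-X_j\|\le5$, and we take $\Delta'=\Delta$. In the third case $\psi$ is constant on each component, and we take $\Delta'=1$.
\end{proof}

\subsection{Selection of the Points}

It remains to find a subset of $Q$ with large coverage and small cost. We use a Lagrangian form of the recursive greedy method~\cite{CP}, which visits each cell only once.

\begin{lem}\label{lem:greedy}
Given a balanced piece and a rational $\lambda>0$, one can compute in polynomial time a set $Y\subseteq Q$ such that
$$
(k+2)f(Y)-\lambda\cost(Y)\ \ge\ f(Y^*)-\lambda\cost(Y^*)\qquad\text{for all }Y^*\subseteq Q.
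$$
\end{lem}
\begin{proof}
Regard $\R^d$ as the only cell of level $k+1$, and set $c_{k+1}=0$. Let $\cost_t(Y)=\sum_{s\le t}c_sn_s(Y)$. We describe a procedure that receives a set $A\subseteq Q$ and a cell $Z$ of level $t$ meeting $Q$, and returns $Y\subseteq Q\cap Z$ with
\begin{equation}\label{eq:greedy}
(t+1)f_A(Y)-\lambda\cost_t(Y)\ \ge\ f_A(Y^*)-\lambda\cost_t(Y^*)\qquad\text{for all }Y^*\subseteq Q\cap Z .
\end{equation}
The lemma is the case $t=k+1$, $A=\emptyset$.

The procedure first forms a tentative set $Y$. If $t=0$, then $Y=Z$. Otherwise let $Z_1,Z_2,\dots$ be the cells of level $t-1$ that meet $Q\cap Z$. Call the procedure on each $Z_l$ in turn with $A_l=A\cup Y_1\cup\dots\cup Y_{l-1}$, let $Y_l$ be the result, and put $Y=\bigcup_lY_l$. The procedure returns $Y$ if the left side of \eqref{eq:greedy} is nonnegative, and it returns $\emptyset$ otherwise.

Because of this last step, it suffices to prove \eqref{eq:greedy} for the tentative set and for $Y^*\ne\emptyset$. For $t=0$ it is an equality. For $t\ge1$, put $Y^*_l=Y^*\cap Z_l$. Adding the inequalities for the cells $Z_l$ gives
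$$
t f_A(Y)-\lambda\sum_l\cost_{t-1}(Y_l)\ \ge\ \sum_l f_{A_l}(Y^*_l)-\lambda\sum_l\cost_{t-1}(Y^*_l).
$$
By submodularity and monotonicity,
$$
\sum_l f_{A_l}(Y^*_l)\ \ge\ f_{A\cup Y}(Y^*)\ \ge\ f_A(Y^*)-f_A(Y).
$$
Finally, $\cost_t(Y)\le c_t+\sum_l\cost_{t-1}(Y_l)$ and $\cost_t(Y^*)=c_t+\sum_l\cost_{t-1}(Y^*_l)$. Together these give \eqref{eq:greedy}.
\end{proof}

\begin{theorem}\label{th:alg}
There is a deterministic polynomial-time algorithm that returns a feasible solution of the MCLPIF covering demand at least
$$
\frac{\OPT(\Delta)}{\Delta^d\,2^{O(\sqrt{\log p})}}
$$
simultaneously for all $\Delta\ge1$. In particular, its approximation ratio is $2^{O(\sqrt{\log p})}$.
\end{theorem}
\begin{proof}
Compute the pieces of Lemma~\ref{lem:dec} and the set $Q$. For every piece, and every power of two $\lambda$ between $\min_i\omega_i/(4(k+1)p^2)$ and $\sum_i\omega_i$, compute $Y$ by Lemma~\ref{lem:greedy} and apply Lemma~\ref{lem:split} to it. Return the best solution found. The running time is polynomial.

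Fix $\Delta$, and take $\Delta'$, $P'$ and $\psi$ from Lemma~\ref{lem:cand}. By subadditivity there is a piece $S$ for which $Y^*=\psi(S\cap P')$ satisfies
$$
W:=f(Y^*)\ \ge\ f(\psi(P'))/b^4>0 .
$$
By (B2), $\psi$ maps each cluster of $\Pi_t$ into a set of diameter at most $11\Delta'b^{t+2}$. For $t\ge1$ such a set meets at most $(13\nu^2\Delta'b^3)^d$ cells of level $t$, and for $t=0$ the image of a cluster is at most one point. By (B3), the number $K=\max\{\cost(Y^*),|S|\}$ satisfies
$$
K\le(k+1)\,b^3\,(13\nu^2\Delta'b^3)^d\,|S| .
$$
Also $K\le(k+1)p^2$, so the algorithm tries some $\lambda$ with $W/(4K)\le\lambda\le W/(2K)$. For this $\lambda$, Lemma~\ref{lem:greedy} gives
$$
(k+2)f(Y)\ \ge\ \lambda\cost(Y)+W-\lambda K\ \ge\ \lambda\big(\cost(Y)+|S|\big).
$$
One of the solutions of Lemma~\ref{lem:split} therefore covers at least
$$
\frac{f(Y)}{1+\cost(Y)/|S|}\ \ge\ \frac{\lambda|S|}{k+2}\ \ge\ \frac{W|S|}{4(k+2)K}\ =\ \Omega\!\left(\frac{\OPT(\Delta)}{\Delta^d\,b^{3d+8}}\right).
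$$
Since $b=O(2^{\sqrt{\log p}})$, the theorem follows.
\end{proof}

\section{Tying Facilities to Prescribed Positions}\label{sec:4}

The objective of the MCLPIF does not depend on which facility serves a user, and this is the main obstacle to a reduction. In this section we attach to chosen facilities trees that are of little use except near chosen positions. We work in the Euclidean plane with $\omega_i=R_i=r=1$ for all $i$, and we write $e=(1,0)$.

\subsection{Trees and Demand Sets of Different Types}

Fix integers $\Delta\ge1$, $\beta\ge2$ and $g\ge1$, and define scales by
$$
D_1=6g,\qquad \ell_i=10\Delta D_i,\qquad D_{i+1}=D_i+\beta\ell_i .
$$
Let $F$ be a rooted tree and $A$ a finite set of points. We say that $(F,A)$ has \emph{order} $i$ if:
\begin{itemize}
\item $F$ has height at most $D_i$ and maximum degree at most $3$, and its root has degree at most $2$;
\item $A\subset[0,D_i]^2$, and the points of $A$ are at least $3$ apart;
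\item $F$ has a $1$-placement with the root at the origin and a vertex on every point of $A$.
\end{itemize}
Such a pair also has every higher order, and $A\subset\B_{D_i}(0)$. In any $\Delta$-placement of $F$,
\begin{equation}\label{eq:reach}
\text{two points covered by $F$ are at distance at most } 2\Delta D_i+2\le3\Delta D_i .
\end{equation}

Let $(F_x,A_x)$, for $0\le x<s$, be pairs of order $i$, where $s\le\beta$. Their \emph{concatenation at scale} $i$ is the following pair. The tree consists of a path with $(s-1)\ell_i$ edges, rooted at one end, and of the trees $F_x$. The root of $F_x$ is joined by an edge to the vertex of the path at distance $x\ell_i$ from the new root. The set is $\bigcup_x(A_x+x\ell_ie)$. These translates are at least $\ell_i-D_i\ge9\Delta D_i$ apart. Laying the path along the horizontal axis shows that the concatenation has order $i+1$.

Let $A(\emptyset)=\{0,3,\dots,3(g-1)\}^2$. Let $F(\emptyset)$ be the \emph{comb}: the tree in the unit grid formed by the horizontal segment through the bottom row of $A(\emptyset)$ and the vertical segments through its columns, rooted at the origin. This pair has order $1$. For a nonempty finite set $J$ of positive integers, let $(F(J),A(J))$ be the concatenation at scale $\max J$ of $\beta$ copies of the pair for $J\setminus\{\max J\}$. Then $|A(J)|=g^2\beta^{|J|}$.

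Fix an even number $m$. A \emph{type} is a set
$$
J=\{2l:l\in E\}\cup\{2l-1:l\in\{1,\dots,m\}\setminus E\},\qquad E\subset\{1,\dots,m\},\quad|E|=m/2 .
$$
There are at least $2^{m/2}$ types, each with $m$ elements.

\begin{example}
For $m=2$ the types are $\{2,3\}$ and $\{1,4\}$. At scale $\ell_4$ the first forms one cluster and the second forms $\beta$ clusters. At scale $\ell_2$ the first forms $\beta^2$ clusters and the second still forms $\beta$. Thus each tree has too few clusters, at some scale, to cover the other set.
\end{example}

\begin{lem}\label{lem:types}
Let $J\ne J'$ be types. In any $\Delta$-placement of $F(J)$, its combs cover at most a fraction $1/\beta$ of any translate of $A(J')$.
\end{lem}
\begin{proof}
There is an $l$ with $2l\in J'\setminus J$. Put $i=2l$. Then $J$ has $m-l$ elements that are at least $i$, and $J'$ has $m-l+1$. The combs of $F(J)$ lie in $\beta^{m-l}$ subtrees belonging to pairs of order $i$. The set $A(J')$ consists of $\beta^{m-l+1}$ parts of equal size that are at least $9\Delta D_i$ apart. By \eqref{eq:reach}, each subtree covers points of at most one part.
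\end{proof}

\subsection{Pinning Problems}

A \emph{pinning instance} consists of a graph $\Gamma$, a nonempty set $T$ of its vertices, called terminals, and a nonempty finite list $L_u\subset\Z^2$ for each $u\in T$. Let $\val(\gamma,\eta)$ be the largest number of terminals that a $\gamma$-placement of $\Gamma$ can put within distance $\eta$ of their own lists.

\begin{theorem}\label{th:pin}
Fix an integer $\Delta\ge1$. Given a pinning instance and an integer $M\ge2^{25}$ that is at least its encoding length, one can compute in time $M^{O(1)}$ a positive integer $U$ and an instance of the MCLPIF such that
\begin{align}
\OPT(\gamma)&\ \ge\ U\val(\gamma,0)\qquad\text{for all }\gamma\ge1,\label{eq:yes}\\
\OPT(\Delta)&\ \le\ U\big(\val(\Delta,1)+2^{-\sqrt{\log M}}\,|T|\big).\label{eq:no}
\end{align}
The graph $H$ is a subdivision of $\Gamma$ with one tree attached by an edge to each terminal, and all new vertices have degree at most $3$. The placement giving \eqref{eq:yes} has a facility exactly on each demand point counted there.
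\end{theorem}
\begin{proof}
\emph{Construction.} Take a prime $q$ between $2^{2\sqrt{\log M}}$ and $4\cdot2^{2\sqrt{\log M}}$. Put $\beta=q^2$, $m=2\lceil\log\beta\rceil$ and $t=\lceil\log M\rceil$. The integer $g$ is chosen below. Index $q^2$ different types by $\mathbb{F}_q^2$, and number the terminals $1,\dots,|T|$.

As in the designs of Nisan and Wigderson~\cite{NW}, give the terminals distinct polynomials $h_u$ over $\mathbb{F}_q$ of degree at most $t$. For $x\in\mathbb{F}_q=\{0,\dots,q-1\}$, let $J_{u,x}$ be the type with index $(x,h_u(x))$. If $u\neq v$, then $J_{u,x}=J_{v,x'}$ for at most $t$ pairs $(x,x')$.

Let $(F_u,A_u)$ be the concatenation at scale $2m+1$ of the $q$ pairs $(F(J_{u,x}),A(J_{u,x}))$. It has order $2m+2$, and $|A_u|=U:=qg^2\beta^m$. Put
$$
D=D_{2m+2},\qquad s=10\Delta DM,\qquad \Lambda=10\Delta s .
$$
To obtain $H$, replace each edge of $\Gamma$ by a path with $\Lambda$ edges, and join each terminal $u$ to the root of $F_u$ by a path with $s$ edges. The demand points are the points of the sets
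$$
A_{u,y}=A_u+\Lambda y+10\Delta Du\,e,\qquad u\in T,\ y\in L_u .
$$
Different translation vectors are at least $10\Delta D$ apart, so these sets are at least $8\Delta D$ apart. In particular, each facility covers at most one demand point.

Every facility outside the combs is a vertex of $\Gamma$ or lies on one of the paths of the construction. The number of these paths, and their lengths divided by $g$, do not depend on $g$. They are bounded by $M^{O(1)}$, because $m\log\beta=O(\log M)$. Hence there are at most $gZ$ such facilities, where $Z=M^{O(1)}$ is an integer that can be computed without knowing $g$. We take $g=Z$. The instance then has size $M^{O(1)}$, and the facilities outside the combs cover at most $g^2\le U/q$ points.

\emph{Proof of \eqref{eq:yes}.} Let $\varphi$ attain $\val(\gamma,0)$. Put each vertex $v$ of $\Gamma$ at $\Lambda\varphi(v)$, and space the subdivision vertices evenly. If $\varphi(u)=y\in L_u$, the path with $s$ edges lets us put the root of $F_u$ at $\Lambda y+10\Delta Du\,e$. From there $F_u$ can occupy all $U$ points of $A_{u,y}$. Every other attached tree is put at the position of its terminal.

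\emph{Proof of \eqref{eq:no}.} Let $X$ be a $\Delta$-placement of $H$. Then $\varphi(v)=X_v/\Lambda$ is a $\Delta$-placement of $\Gamma$. By \eqref{eq:reach}, each tree $F_u$ covers points of at most one set $A_{v,y}$.

If $v=u$, then
$$
\|X_u-\Lambda y\|\le\Delta(s+D)+1+D+s\le\Lambda ,
$$
so $\varphi(u)$ is within distance $1$ of $L_u$. This happens for at most $\val(\Delta,1)$ terminals, and each of their trees covers at most $U$ points.

If $v\ne u$, compare each of the $q$ subtrees $F(J_{u,x})$ with each of the $q$ parts of $A_{v,y}$. A part has $U/q$ points. At most $t$ of these $q^2$ pairs have equal types, and Lemma~\ref{lem:types} applies to the others. So the combs of $F_u$ cover at most $(t+q^2/\beta)U/q=(t+1)U/q$ points.

In total $X$ covers at most $U\val(\Delta,1)+(t+2)|T|U/q$ points. For $M\ge2^{25}$ we have $(t+2)/q\le2^{-\sqrt{\log M}}$, which gives \eqref{eq:no}.
\end{proof}

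The first consequence needs no complexity assumption.

\begin{cor}\label{cor:sens}
Fix $\gamma>1$. The largest value of $\OPT(\gamma)/\OPT(1)$ over instances in the Euclidean plane with at most $p$ facilities is $2^{\Theta(\sqrt{\log p})}$ as $p\to\infty$. This remains true when $H$ is restricted to trees of maximum degree $3$.
\end{cor}
\begin{proof}
The upper bound follows from Theorem~\ref{th:alg}. For the lower bound, let $N$ be a large integer. Let $\Gamma$ be a path with $N(N-1)$ edges and terminals $1,\dots,N$, consecutive terminals being $N$ edges apart. Put $L_u=\{(N+3)u\,e\}$. Then $\val(\gamma,0)=N$ once $1+3/N\le\gamma$. On the other hand $\val(1,1)=1$, because $(N+3)(v-u)-2>N(v-u)$ for $u<v$.

Theorem~\ref{th:pin} with $\Delta=1$ and $M=N^3$ gives a tree with $N^{O(1)}$ vertices for which the ratio is at least $1/(N^{-1}+2^{-\sqrt{\log M}})$. Take $N$ to be a small fixed power of $p$, rounded down.
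\end{proof}

\section{Hardness of Approximation of the MCLPIF}\label{sec:5}

\subsection{Planar Graphs of Facilities}

Let $\alpha(G)$ be the independence number of a graph $G$. We use the following consequence of the PCP theorem~\cite{ALMSS} and the derandomized graph products of Alon, Feige, Wigderson and Zuckerman~\cite{AFWZ}.
\begin{itemize}
\item[(IS)] There are constants $0<\alpha_0<\alpha_1<1$ and a polynomial-time algorithm that maps a 3SAT formula of length $s$ and a positive integer $k\le\log s$ to a graph $G=(V,E)$ with the following property. If the formula is satisfiable, then $\alpha(G)\ge\alpha_1^k|V|$. Otherwise $\alpha(G)\le\alpha_0^k|V|$.
\end{itemize}

We turn $G$ into a planar pinning instance by drawing its edges as cables that are slightly too short. The first-order displacement used below is a standard device in the theory of tensegrity frameworks~\cite{RW}.

\begin{lem}\label{lem:planar}
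Given a graph $G$ with $N\ge2$ vertices, one can compute in polynomial time a pinning instance with $N$ terminals such that $\val(1,0)=\val(1,1)=\alpha(G)$. Its graph is planar with maximum degree at most $3$, and its terminals have degree at most $1$.
\end{lem}
\begin{proof}
Represent the vertices of $G$ by points $y_u=(t_u,t_u^2)$, with distinct integers $t_u\in[1,N^6]$, so that no three chords have a common interior point. The $t_u$ can be chosen one at a time, since a line through an earlier point and an earlier crossing excludes at most one new value, and there are at most $N^5$ such lines.

Draw the edges of $G$ as chords. Call the points $y_u$ and the crossings \emph{nodes}, and call the part of an edge between consecutive nodes a \emph{segment}. The coordinates of the nodes are fractions with numerators and denominators bounded by $N^{O(1)}$. Hence the lengths of the segments and the sines of the crossing angles are at least $N^{-O(1)}$.

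Let $I$ be an independent set. We move the nodes so that all segments become shorter while the points of $I$ stay fixed. Put $A=\max_{u,v}\|y_u-y_v\|^2$. Give $y_u$ the velocity $w_u=0$ if $u\in I$, and $w_u=A(-2t_u,1)$ otherwise. For $u\ne v$,
$$
\langle(-2t_u,1),\,y_v-y_u\rangle=(t_v-t_u)^2\ge1 .
$$
Every edge $uv$ has an end outside $I$, so
$$
\langle w_v-w_u,\,y_v-y_u\rangle\le-A\le-\|y_v-y_u\|^2 .
$$
Let $e_{uv}$ be the unit vector from $y_u$ to $y_v$. The affine function on this edge with end values $\langle w_u,e_{uv}\rangle$ and $\langle w_v,e_{uv}\rangle$ has slope at most $-1$. At a crossing $z$, define $w_z$ by requiring that $\langle w_z,e_{uv}\rangle$ equal the value of this function at $z$, for both edges through $z$. These two equations have a unique solution, and its norm is $N^{O(1)}$. Thus every segment $zz'$ satisfies
$$
\langle w_{z'}-w_z,\,z'-z\rangle\le-\|z'-z\|^2,\qquad\|w_{z'}-w_z\|\le K\|z'-z\|,
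$$
where $K=N^C$ for an absolute integer constant $C$. With $\delta=K^{-2}$ we get
\begin{equation}\label{eq:shrink}
\|(z'+\delta w_{z'})-(z+\delta w_z)\|\le\sqrt{1-2\delta+\delta^2K^2}\,\|z'-z\|\le(1-\delta/2)\|z'-z\| .
\end{equation}

We now define $\Gamma$, which does not depend on $I$. Put $L=16N^2K^2$. Replace each segment $zz'$ by a path with $\lceil(1-\delta/2)L\|z'-z\|\rceil$ edges. Then replace each node of degree $h$ by a path with $h+1$ vertices, whose first $h$ vertices receive the incident edges in their cyclic order. The last vertex of the path replacing $y_u$ is the terminal $u$, with list $\{Ly_u\}$. The graph is planar and has the stated degrees.

For an independent set $I$, put all vertices replacing a node $z$ at $L(z+\delta w_z)$. By \eqref{eq:shrink} this extends to a $1$-placement, and it puts every $u\in I$ at $Ly_u$. So $\val(1,0)\ge\alpha(G)$.

Conversely, an edge $uv$ of $G$ has at most $N^2$ segments. The terminals $u$ and $v$ are therefore joined in $\Gamma$ by a path with at most
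$$
(1-\delta/2)L\|y_u-y_v\|+6N^2\ <\ L\|y_u-y_v\|-2
$$
edges. No $1$-placement puts both within distance $1$ of their lists. Hence $\val(1,0)\le\val(1,1)\le\alpha(G)$.
\end{proof}

\begin{theorem}\label{th:hard}
There is a constant $c>0$ such that it is NP-hard to approximate the optimal value of the MCLPIF within a factor $2^{c\sqrt{\log p}}$. This holds in the Euclidean plane, with $\omega_i=R_i=r=1$ for all $i$, and with $H$ planar of maximum degree $3$.
\end{theorem}
\begin{proof}
Given a formula of large length $s$, let $k$ be the largest integer with $\alpha_1^k\ge2^{-\frac12\sqrt{\log s}}$. Then $k=\Theta(\sqrt{\log s})$. Apply (IS), then Lemma~\ref{lem:planar}, and then Theorem~\ref{th:pin} with $\Delta=1$ and $s\le M\le s^{O(1)}$. The resulting instance has the stated form, and $p\le s^{O(1)}$.

If the formula is satisfiable, then $\OPT(1)\ge U|T|\alpha_1^k$. Otherwise $\OPT(1)\le U|T|(\alpha_0^k+2^{-\sqrt{\log s}})$. The ratio of these two bounds is at least
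$$
\tfrac12\min\big\{(\alpha_1/\alpha_0)^k,\ 2^{\frac12\sqrt{\log s}}\big\}=2^{\Omega(\sqrt{\log p})}.\qedhere
$$
\end{proof}

In particular, unless $\mathrm{P}=\mathrm{NP}$, every relaxation of the MCLPIF that can be built and solved in polynomial time has worst-case gap $2^{\Omega(\sqrt{\log p})}$.

\subsection{Relaxing the Link Radius}

Lemma~\ref{lem:planar} uses links that are only slightly too short. To allow any constant violation we start from Label Cover. An instance is a bipartite graph with a finite set of labels $\Sigma$ and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$, where $u$ is on the left side. A labeling $\ell$ satisfies the edge if $\pi_{uv}(\ell_u)=\ell_v$. We use the following result (\cite{ALMSS,Raz}; see \cite{Fe} for bounded degrees).
\begin{itemize}
\item[(LC)] For every $\eta>0$ there are $\Sigma$ and $D$ such that, for instances with all degrees between $1$ and $D$, it is NP-hard to distinguish whether all edges can be satisfied (a yes-instance) or at most a fraction $\eta$ of them can (a no-instance).
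\end{itemize}

Fix an integer $\Delta\ge1$, and put $s=2(\Delta+1)$, $K=8s$ and $\eta=1/(2s^2)$. Let $\kappa_a$, for $a\in\Z_K$, be the integer points on the boundary of $[0,K/4]^2$, in cyclic order. Distance along this boundary is at most twice Euclidean distance. Hence
\begin{equation}\label{eq:cycle}
\|\kappa_a-\kappa_{a'}\|\le\Delta+1\ \Longrightarrow\ a-a'\text{ is congruent modulo $K$ to an integer in }[-s,s].
\end{equation}

Given an instance of (LC), define a graph $\Gamma_0$ with lists. Its nodes are the pairs $(v,x)$, where $v$ is a vertex of the instance and $x\in\Z_K^\Sigma$. Distinct nodes $(v,x)$ and $(v,x')$ are adjacent if $x-x'\in\{0,\pm1\}^\Sigma$. For each edge $uv$ and each $x$, the nodes $(u,x\circ\pi_{uv})$ and $(v,x)$ are also adjacent. The list of $(v,x)$ is $\{\kappa_a\}$ if $x$ is constant with value $a$, and it consists of all $K$ points otherwise.

Let $N$ be the number of nodes. A \emph{partial solution} assigns to some of the nodes points of their lists, so that adjacent assigned nodes are at distance at most $\Delta+1$. We decode labels from winding numbers, an idea taken from Krokhin, Opr\v{s}al, Wrochna and \v{Z}ivn\'y~\cite{KOWZ}.

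\begin{lem}\label{lem:base}
For a yes-instance, $\Gamma_0$ has a $1$-placement with every node in its list. For a no-instance, every partial solution assigns at most $(1-\varepsilon)N$ nodes, where $\varepsilon=1/(4DK^{|\Sigma|})$.
\end{lem}
\begin{proof}
If $\ell$ satisfies all edges, put $(v,x)$ at $\kappa_{x(\ell_v)}$. This proves the first claim.

Suppose that a partial solution omits fewer than $\varepsilon N$ nodes. Call $v$ \emph{intact} if all nodes $(v,x)$ are assigned. The instance has at most twice as many vertices as edges, so by the choice of $\varepsilon$ more than half of its edges have two intact ends.

Let $v$ be intact. For $x\in\Z^\Sigma$, let $\kappa_{a(x)}$ be the point assigned to $(v,x\bmod K)$. Call $x$ and $x'$ neighbors if $\|x-x'\|_\infty\le1$. For neighbors, \eqref{eq:cycle} gives a unique increment in $[-s,s]$ congruent to $a(x')-a(x)$. Along a closed walk with at most four steps the increments sum to zero, because their sum is a multiple of $K>4s$. The same then holds for every closed walk: triangles reduce each step to axis-parallel steps, and unit squares generate the cycles of the grid. So there is a function $\Phi_v:\Z^\Sigma\to\Z$ that is congruent to $a$ modulo $K$ and has these increments.

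The increments are $K$-periodic. Therefore, for $z\in\Z^\Sigma$, the difference $\Phi_v(x+Kz)-\Phi_v(x)$ does not depend on $x$. It is a multiple of $K$ and is additive in $z$, so
$$
\Phi_v(x+Kz)-\Phi_v(x)=K\langle w_v,z\rangle\qquad\text{for some }w_v\in\Z^\Sigma .
$$
Along the diagonal the lists force every increment to be $1$. Hence the entries of $w_v$ sum to $1$. Taking $K$ steps in the direction $z=\operatorname{sign}(w_v)$ gives $\|w_v\|_1\le s$. So the support of $w_v$ has between $1$ and $s$ elements.

Let $uv$ be an edge with intact ends, and write $\pi=\pi_{uv}$. By \eqref{eq:cycle}, the number $\Phi_u(x\circ\pi)-\Phi_v(x)$ is always within $s$ of a multiple of $K$. It changes by at most $2s$ between neighbors. Since $K>4s$, the multiple never changes, and the function is bounded. It follows that $\langle w_u,z\circ\pi\rangle=\langle w_v,z\rangle$ for all $z$, that is,
$$
w_v(l)=\sum_{l'\in\pi^{-1}(l)}w_u(l')\qquad\text{for all }l\in\Sigma .
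$$
In particular, $\pi$ maps some element of the support of $w_u$ into the support of $w_v$.

Give each intact $v$, independently, a uniformly random label from the support of $w_v$. Every edge with intact ends is satisfied with probability at least $1/s^2$. The expected fraction of satisfied edges exceeds $\eta$, so the instance is not a no-instance.
\end{proof}

We amplify this gap by repeating $\Gamma_0$ at many scales.

\begin{theorem}\label{th:robust}
Fix $d\ge2$, a norm on $\R^d$ and a constant $\Delta\ge1$. There is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, no polynomial-time algorithm always finds a $\Delta$-placement covering demand at least $2^{-c\sqrt{\log p}}\OPT(1)$.
\end{theorem}
\begin{proof}
We may assume that $\Delta$ is an integer. We first treat the Euclidean plane. Take $\Gamma_0$ as above, and put
$$
k=\lceil\log N\rceil,\qquad\theta=20\Delta K,\qquad\lambda_j=\theta^{k+1-j}\quad(1\le j\le k).
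$$
We build a pinning instance. Start with one vertex for each sequence of nodes of $\Gamma_0$ of length between $1$ and $k$. Let $\sigma$ be a sequence of length $j-1$, where $1\le j\le k$. For each edge $\xi\xi'$ of $\Gamma_0$, join $\sigma\xi$ to $\sigma\xi'$ by a path with $\lambda_j$ edges. If $j\ge2$, also join $\sigma$ to each $\sigma\xi$ by a path with $K\lambda_j$ edges. The terminals are the $N^k$ sequences of length $k$. The list of $\xi_1\dots\xi_k$ consists of the points $\sum_j\lambda_jy_j$ with each $y_j$ in the list of $\xi_j$.

For a yes-instance, let $y$ be the placement of Lemma~\ref{lem:base}, and put $\xi_1\dots\xi_j$ at $\sum_{i\le j}\lambda_iy(\xi_i)$. Since $\|\kappa_a\|\le K$, this extends to a $1$-placement. So $\val(1,0)=N^k$.

For a no-instance, let $\varphi$ be a $\Delta$-placement. Call a terminal \emph{good} if it is within distance $1$ of its list, and call a sequence \emph{alive} if it is a prefix of a good terminal. Let $\sigma$ be alive, of length $j\ge1$. Choose a good terminal that extends it and a point $\sum_i\lambda_iy_i$ of its list within distance $1$ of that terminal. Put $z(\sigma)=\sum_{i\le j}\lambda_iy_i$. Then
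$$
\|\varphi(\sigma)-z(\sigma)\|\ \le\ 1+(\Delta+1)K\sum_{i>j}\lambda_i\ \le\ \frac{5\Delta K}{\theta}\lambda_j\ =\ \frac{\lambda_j}{4}.
$$
Since $z(\sigma)\in\lambda_j\Z^2$, this point does not depend on the choices. For the empty sequence put $z=0$.

Now fix an alive sequence $\sigma$ of length $j-1<k$. For each $\xi$ such that $\sigma\xi$ is alive, the point $(z(\sigma\xi)-z(\sigma))/\lambda_j$ belongs to the list of $\xi$. For adjacent nodes these points are at distance at most $\Delta+\frac12$, so they form a partial solution. By Lemma~\ref{lem:base} there are at most $(1-\varepsilon)N$ such nodes $\xi$. Therefore $\val(\Delta,1)\le(1-\varepsilon)^kN^k$.

Apply Theorem~\ref{th:pin} with $2^{k^2}\le M\le2^{O(k^2)}$. This takes time $N^{O(\log N)}$, and $p\le2^{O(k^2)}$. For a yes-instance $\OPT(1)\ge UN^k$. For a no-instance
$$
\OPT(\Delta)\le UN^k\big((1-\varepsilon)^k+2^{-k}\big)\le UN^k\,2^{-\Omega(\sqrt{\log p})}.
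$$
For small $c$, an algorithm as in the statement would distinguish the two cases.

For a general norm on $\R^d$, choose an integer $\mu$ with $\mu^{-1}\|x\|_2\le\|x\|\le\mu\|x\|_2$. Build the Euclidean instance for the factor $\mu^2\Delta$ in a coordinate plane of $\R^d$, and then set $r=\mu$ and $R_i=1/\mu$. The solution for a yes-instance remains feasible. It keeps its value, because its facilities stand on the demand points. A placement with links of length at most $\Delta r$ projects orthogonally to a Euclidean $\mu^2\Delta$-placement that covers at least the same points. So the gap is preserved, and we rescale to $r=1$.
\end{proof}

\section{Conclusions}\label{sec:6}

We have shown that the approximation threshold of the MCLPIF is $2^{\Theta(\sqrt{\log p})}$. In the Euclidean plane this holds if $\mathrm{P}\neq\mathrm{NP}$, even for planar graphs of maximum degree three. For every norm in every fixed dimension $d\ge2$, and with any constant violation of the link radius, it holds if $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log n)})$. Prescribing the graph of facilities thus turns a problem with a constant-factor approximation into one with no polylogarithmic approximation.

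These are worst-case statements, and the constants of the algorithm are too large for it to compete with exact methods on small instances. The lower bounds do not apply to the six particular structures of \cite{BG}. Trees are the most interesting open case: they already have the largest possible sensitivity to the link radius, but our hardness proofs use graphs with many cycles. We also leave open the threshold for $d=1$, the constant in the exponent, and the best ratio when the permitted violation of the link radius grows with $p$.

\end{document}
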